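\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A short proof and a correction of Fan's self-normalized
deviation inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent symmetric random variables $\xi_1,\dots,\xi_n$ and
$\beta>1$, Fan stated an explicit bound on
\[
\Pb\Big(\max_{1\le k\le n}\sum_{i=1}^k\xi_i\Big/
\big(\sum_{i=1}^n|\xi_i|^\beta\big)^{1/\beta}\ge x\Big).
\]
We prove it for all $\beta\ge2$ from the inequalities of H\"older and
Jensen, without martingales, moment generating functions or
optimization. For $1<\beta<2$ the statement is false in general. In that
case the same argument determines the ratios $x/n^{1-1/\beta}$ at which
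it holds for every $n$, and gives the optimal exponent at all other
ratios. The application to Student's $t$-statistic remains valid.
\end{abstract}

\begin{keyword}
Self-normalized sums; maximal inequalities; entropy; Student's $t$-statistic
\MSC Primary 60E15; 60F10
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be independent real random variables (r.v.s),
each symmetric about $0$. For $\beta>1$ and $x>0$, write
\[
S_k=\sum_{i=1}^k\xi_i,\qquad
V_n(\beta)=\Big(\sum_{i=1}^n|\xi_i|^\beta\Big)^{1/\beta},
\]
and, with the convention $0/0=0$,
\[
P_n(\beta,x)=\Pb\Big(\max_{1\le k\le n}\frac{S_k}{V_n(\beta)}\ge x\Big).
\]
Throughout, we use the notation
\[
q=\frac{\beta}{\beta-1},\qquad r=\frac{x}{n^{1/q}}.
\]
By H\"older's inequality, $P_n(\beta,x)$ vanishes when $r>1$.

Large and moderate deviations of $S_n/V_n(\beta)$ were studied by Shao
\cite{S97} and by Jing, Liang and Zhou \cite{JLZ12}. For fixed $n$, the
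estimate $\Pb(S_n/V_n(2)\ge x)\le e^{-x^2/2}$ can be found in Wang and
Jing \cite{WJ99}, and its maximal form $P_n(2,x)\le e^{-x^2/2}$ in Fan,
Grama and Liu \cite{FGL15}. The main theorem of Fan
\cite[Theorem 2.1]{F16} asserts that, for nondegenerate $\xi_i$, all
$\beta>1$ and all $0<r\le1$,
\begin{equation}\label{fan}
P_n(\beta,x)\le B_n(\beta,x):=
\frac1{2^n}\Big(\sqrt t+\frac1{\sqrt t}\Big)^n t^{-\frac12n^{1/\beta}x},
\qquad t=\frac{1+r}{1-r},
\end{equation}
where $B_n(\beta,x)=2^{-n}$ if $r=1$. It also asserts that $B_n(2,x)$
increases to $e^{-x^2/2}$ as $n\to\infty$.

The proof in \cite{F16} uses the step
$\sum_i g(y_i)\le n\,g(n^{-1}\sum_i y_i)$ for the convex function
$g=\log\cosh$, which is Jensen's inequality in the wrong direction. In
fact \emph{the assertion is false for every $\beta\in(1,2)$}, so it
cannot be proved in the stated generality. We know of no published
correction. For $\beta\ge2$ one can repair the proof along standard
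lines: apply Doob's inequality to an exponential martingale, show that
$\log\cosh\sqrt u$ is concave in $u$, deduce that equal weights maximize
the moment generating function (a comparison going back to Efron
\cite{E69} and Eaton \cite{E70}), and minimize over the exponential
parameter. The claims on $B_n(2,x)$ then take a further argument.

In this paper we give a proof that needs none of these steps. We
condition on the crossing event and look at the means of the signs of the
$\xi_i$. Inequality (\ref{fan}) for $\beta\ge2$, the monotonicity and the
limit are then all read off from one power series. The same two estimates
on the means also settle the case $1<\beta<2$.

Section \ref{sec2} contains the statements, the counterexample and the
application to the $t$-statistic. Section \ref{sec3} contains the proofs.

\section{Main results}\label{sec2}

For $|s|\le1$, with $0\log0=0$, put
\begin{equation}\label{series}
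I(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)
=\sum_{j=1}^\infty\frac{s^{2j}}{2j(2j-1)}.
\end{equation}
Since $\frac12(\sqrt t+1/\sqrt t)=(1-r^2)^{-1/2}$, $n^{1/\beta}x=nr$ and
$I(1)=\log2$, the bound in (\ref{fan}) is
\begin{equation}\label{B}
B_n(\beta,x)=e^{-nI(r)},\qquad 0<r\le1.
\end{equation}

Our first theorem is Fan's statement for $\beta\ge2$. Nondegeneracy is
not needed.

\begin{theorem}\label{th1}
Let $\xi_1,\dots,\xi_n$ be independent and symmetric, and let
$\beta\ge2$. Then
\[
P_n(\beta,x)\le B_n(\beta,x)\qquad\text{for all }0<x\le n^{1/q}.
\]
Furthermore, for each $x>0$ the sequence $B_n(2,x)$, $n\ge x^2$, is
increasing and converges to $e^{-x^2/2}$.
\end{theorem}

The condition $\beta\ge2$ cannot be weakened. Here and below,
$\eps_1,\dots,\eps_n$ are independent signs with $\Pb(\eps_i=\pm1)=1/2$.
Take
\[
\xi_1=\eps_1,\qquad \xi_i=\eps_i/n\quad(2\le i\le n).
\]
Then $V_n(\beta)\le\sum_i|\xi_i|<2$, so that
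\[
P_n(\beta,1/2)\ge\Pb(\eps_1=1)=1/2.
\]
On the other hand, $I(r)\ge r^2/2$ gives
\[
B_n(\beta,1/2)\le\exp\{-n^{2/\beta-1}/8\},
\]
which tends to $0$ if $\beta<2$. For instance, with $\beta=4/3$ and
$n=64$, inequality (\ref{fan}) would give $1/2\le e^{-1}$. The example
also disproves Corollaries 2.1 and 2.2 of \cite{F16} for $\beta<2$.

The next theorem describes what is true for these values of $\beta$.

\begin{theorem}\label{th2}
Let $1<\beta<2$. The function $I(s)/s^q$ attains its minimum $c_\beta>0$
over $(0,1]$ at a single point $\rho=\rho_\beta$, and $\rho<1$.
\begin{enumerate}
\item[(i)] If $\rho\le r\le1$, then (\ref{fan}) holds for all independent
symmetric $\xi_1,\dots,\xi_n$.
\item[(ii)] For all such r.v.s and all $x>0$,
\begin{equation}\label{free}
P_n(\beta,x)\le\exp\{-c_\beta x^q\}.
\end{equation}
\item[(iii)] Fix $0<r<\rho$ and let $x=rn^{1/q}$. For each $n$ there are
independent, symmetric, nondegenerate $\xi_1,\dots,\xi_n$ such that
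\[
P_n(\beta,x)\ge\exp\{-(c_\beta+o(1))x^q\},\qquad n\to\infty.
\]
They violate (\ref{fan}) for all large $n$.
\end{enumerate}
\end{theorem}

Thus, for given $\beta>1$ and $r\in(0,1]$, inequality (\ref{fan}) holds
for all $n$ and all admissible r.v.s if and only if either $\beta\ge2$,
or $\beta<2$ and $r\ge\rho_\beta$. A bound of the form $\exp\{-Cx^q\}$
was obtained earlier by Fan, Grama and Liu
\cite[Theorem 3.1]{FGL14}.\footnote{Their argument yields
$C=(2\beta)^{1/(1-\beta)}(1-1/\beta)$. The arXiv text prints $\beta/2$ in
place of $2\beta$.} By (ii) and (iii), the best constant is $C=c_\beta$.

Finally, let $n\ge2$ and consider Student's statistic
\[
T_n=\frac{S_n}{\sqrt n\,\widehat\sigma},\qquad
\widehat\sigma^2=\frac1{n-1}\sum_{i=1}^n\Big(\xi_i-\frac{S_n}n\Big)^2
=\frac{V_n(2)^2-S_n^2/n}{n-1}.
\]
If $\widehat\sigma=0$, let $T_n$ be $+\infty$, $0$ or $-\infty$ according
to the sign of $S_n$. For $x>0$, squaring shows that $T_n\ge x$ exactly
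when $S_n>0$ and $(n-1+x^2)S_n^2\ge nx^2V_n(2)^2$; this observation is in
Efron \cite{E69}. Theorem \ref{th1} with $\beta=2$ therefore recovers
Theorem 2.2 of \cite{F16}.

\begin{corollary}
If $\xi_1,\dots,\xi_n$ are independent and symmetric, then for all $x>0$,
\[
\Pb(T_n\ge x)\le B_n\Big(2,\;x\sqrt{\frac n{n-1+x^2}}\Big).
\]
\end{corollary}

\section{Proofs of Theorems}\label{sec3}

Estimating a probability through the entropy of the conditioned law is an
idea of Csisz\'ar \cite{C84} and Marton \cite{M86}. The closest earlier
argument is the proof of Chang's inequality by Impagliazzo, Moore and
Russell \cite{IMR14}. They obtain (\ref{two}) below from subadditivity of
entropy, and then keep the first term of (\ref{series}). We keep every
term, and we treat the maximum by splitting at the first crossing, as in
Kolmogorov's inequality. The sum $\sum_iI(m_i)$ also appears in
Zajkowski's formula \cite{Z14} for the Cram\'er transform of a Rademacher
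series. None of these results is assumed.

\medskip
\noindent\emph{Proof of Theorem \ref{th1}.}
The vector $(\xi_i)$ has the same law as $(\eps_i|\xi_i|)$, with the
signs independent of $(\xi_i)$. After conditioning on $(|\xi_i|)$, it
suffices to bound the probability of
\[
A=\Big\{\eps\in\{-1,1\}^n:\ \max_{1\le k\le n}\sum_{i=1}^ka_i\eps_i\ge x\Big\}
\]
for constants $a_i$ with $\sum_i|a_i|^\beta=1$. We may assume that
$A\ne\emptyset$. Set
\[
m_i=\E[\eps_i\mid A].
\]

Let $A_k$ be the event that the partial sums first reach $[x,\infty)$ at
time $k$. The signs $\eps_i$, $i>k$, are independent of $A_k$, so
$\E[\mathbf 1_{A_k}\sum_{i=1}^na_i\eps_i]\ge x\Pb(A_k)$. Summing over $k$
gives $\sum_ia_im_i\ge x$. Hence, by H\"older's inequality,
$\sum_i|m_i|^q\ge x^q=nr^q$. Since power means increase with the
exponent,
\begin{equation}\label{one}
\sum_{i=1}^n|m_i|^p\ge nr^p\qquad\text{for all }p\ge q.
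\end{equation}

The product $L=\prod_i(1+m_i\eps_i)$ is nonnegative and has mean $1$. It
is positive on $A$, because $|m_i|=1$ forces $\eps_i=m_i$ on $A$. Given
$A$, the sign $\eps_i$ equals $\pm1$ with probability $(1\pm m_i)/2$. So
Jensen's inequality gives
\begin{equation}\label{two}
\log\frac1{\Pb(A)}\ \ge\ \log\E[L\mid A]\ \ge\ \E[\log L\mid A]
\ =\ \sum_{i=1}^nI(m_i).
\end{equation}

If $\beta\ge2$, then $q\le2$, and (\ref{one}) applies to every power in
the series (\ref{series}). Thus $\sum_iI(m_i)\ge nI(r)$, and
$\Pb(A)\le e^{-nI(r)}=B_n(\beta,x)$.

Lastly, for $n\ge x^2$, formulas (\ref{series}) and (\ref{B}) give
\[
-\log B_n(2,x)=\frac{x^2}2+\sum_{j=2}^\infty
\frac{x^{2j}}{2j(2j-1)\,n^{j-1}}.
\]
The sum on the right is positive, decreasing in $n$, and at most $x^4/n$.
\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2}.}
The reduction to $A$ and the estimates (\ref{one}) and (\ref{two}) hold
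for all $\beta>1$ and $x>0$, and we use them again.

Put $\varphi(u)=\log I(e^u)$ for $u\le0$. By (\ref{series}), $I(e^u)$ is
a combination of the functions $e^{2ju}$ with positive coefficients. So
$\varphi$ is strictly convex, by H\"older's inequality. Its slope
\[
\varphi'(\log s)=\frac{sI'(s)}{I(s)}=\frac{s}{2I(s)}\log\frac{1+s}{1-s}
\]
tends to $2$ as $s\downarrow0$ and to $\infty$ as $s\uparrow1$. Since
$q>2$, exactly one $\rho\in(0,1)$ satisfies $\varphi'(\log\rho)=q$. This
point is the unique minimizer of
$\varphi(\log s)-q\log s=\log(I(s)/s^q)$.

(i) If $\rho\le r<1$, then $p:=\varphi'(\log r)\ge q$. As $\varphi$ lies
above its tangent at $\log r$, we have
\[
I(s)\ge I(r)\,|s/r|^p,\qquad |s|\le1.
\]
Hence (\ref{one}) gives $\sum_iI(m_i)\ge nI(r)$. This also holds for
$r=1$, since (\ref{one}) then forces $|m_i|=1$ for every $i$. Now apply
(\ref{two}).

(ii) By (\ref{one}),
$\sum_iI(m_i)\ge c_\beta\sum_i|m_i|^q\ge c_\beta x^q$. Apply (\ref{two}).

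(iii) Define
\[
k=\lceil(x/\rho)^q\rceil=\lceil n(r/\rho)^q\rceil\le n,\qquad
\ell=\lfloor k(1+\rho)/2\rfloor+1\le k.
\]
Then $2\ell-k>\rho k\ge xk^{1/\beta}$. Take $\xi_i=\eps_i$ for $i\le k$
and $\xi_i=\delta\eps_i$ for $i>k$. The quantity $V_n(\beta)$ is
deterministic and tends to $k^{1/\beta}$ as $\delta\to0$. We can
therefore choose $\delta=\delta_n>0$ with $2\ell-k\ge xV_n(\beta)$. As
$n\to\infty$, we have $k\sim(x/\rho)^q\to\infty$ and
$\ell/k\to(1+\rho)/2$. By Stirling's formula,
\begin{align*}
P_n(\beta,x)\ge\Pb(S_k=2\ell-k)=2^{-k}\binom k\ell
&=\exp\{-kI(\rho)+o(k)\}\\
&=\exp\{-(c_\beta+o(1))x^q\}.
\end{align*}
By (\ref{B}), $B_n(\beta,x)=\exp\{-x^qI(r)/r^q\}$, and
$I(r)/r^q>c_\beta$ because $r\ne\rho$. So (\ref{fan}) fails for all large
$n$.
\hfill\qed

\begin{thebibliography}{99}

\bibitem{C84} I. Csisz\'ar, Sanov property, generalized $I$-projection
and a conditional limit theorem, Ann. Probab. 12 (1984) 768--793.

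\bibitem{E70} M.L. Eaton, A note on symmetric Bernoulli random variables,
Ann. Math. Statist. 41 (1970) 1223--1226.

\bibitem{E69} B. Efron, Student's $t$-test under symmetry conditions,
J. Amer. Statist. Assoc. 64 (1969) 1278--1302.

\bibitem{F16} X. Fan, Self-normalized deviation inequalities with
application to $t$-statistics, arXiv:1611.08436 (2016).

\bibitem{FGL14} X. Fan, I. Grama, Q. Liu, Martingale inequalities of type
Dzhaparidze and van Zanten, arXiv:1404.4776 (2014).

\bibitem{FGL15} X. Fan, I. Grama, Q. Liu, Exponential inequalities for
martingales with applications, Electron. J. Probab. 20, no. 1 (2015)
1--22.

\bibitem{IMR14} R. Impagliazzo, C. Moore, A. Russell, An entropic proof
of Chang's inequality, SIAM J. Discrete Math. 28 (2014) 173--176;
arXiv:1205.0263.

\bibitem{JLZ12} B.Y. Jing, H.Y. Liang, W. Zhou, Self-normalized moderate
deviations for independent random variables, Sci. China Math. 55 (2012)
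2297--2315.

\bibitem{M86} K. Marton, A simple proof of the blowing-up lemma, IEEE
Trans. Inform. Theory 32 (1986) 445--446.

\bibitem{S97} Q.M. Shao, Self-normalized large deviations, Ann. Probab.
25 (1997) 285--328.

\bibitem{WJ99} Q. Wang, B.Y. Jing, An exponential nonuniform
Berry--Esseen bound for self-normalized sums, Ann. Probab. 27 (1999)
2068--2088.

\bibitem{Z14} K. Zajkowski, Cram\'er transform of Rademacher series,
arXiv:1408.2754 (2014).

\end{thebibliography}

\end{document}
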